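# The Value of Long-Delayed Feedback in Sampling, Transmission and Information Freshness: Rational Versus Irrational Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a status update system with erasure probability $0<\beta<1$, a sampling budget $f_s$, a transmission budget $f_r<1$, and ACK/NACK feedback that is delayed by $d$ slots. We ask how fast this feedback loses its value as $d$ grows. Let $V_d$ be the amount by which the feedback lowers the optimal average age of information. For all budgets, we show that $V_d$ decays at least exponentially and at most doubly exponentially. When $f_s\ge f_r$ or $f_r/f_s$ is an integer, we find the optimal policy without feedback and show that the decay depends on whether $f_r$ is rational. For rational $f_r$, we have $V_d=\exp(-\Theta(\beta^{-f_rd}))$. For irrational $f_r$, we have $\limsup_d V_d^{1/d}=\beta^{f_r}$, and this is a limit for almost every $f_r$. An example shows that this criterion can fail for other budget ratios. Finally, we show that, for suitable parameters and long delays, the best mixture of the MMSE-based threshold policies of Banerjee and Ulukus has nearly twice the age of a policy that ignores the feedback.

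## I. Introduction

The age of information measures how fresh the knowledge of a monitor is about a remote source [3]. Banerjee and Ulukus studied this metric for a sampler-transmitter pair that uses an erasure channel under separate sampling and transmission budgets. For instantaneous feedback, they showed that a mixture of threshold policies is optimal [2]. For delayed feedback, they applied the waiting threshold to the minimum mean-squared error (MMSE) estimate of the age [1]. They proved a $4$-approximation guarantee for a mixture of these $(W,R)_d$ policies and computed the best mixture $\pi_{w^*}$ for a fixed delay $d$.

The lower bounds in [1] do not depend on $d$. Thus, they do not tell us how much a delayed ACK/NACK is worth, or what the optimal policy looks like when the delay is long. In this work, we study both questions.

There is a natural guess for the first one. About $f_rd$ transmissions take place while an ACK/NACK is on its way, and it affects the current age only if they all fail. This suggests a value of order $\beta^{f_rd}$. For the budget pairs that we classify, this guess has the correct exponent for almost every $f_r$, and it is wrong for every rational $f_r$.

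In the literature, age minimization without feedback has been studied under transmission-side constraints [4]–[6]. The closest work is [6], which writes the age as a quadratic form in the transmission intervals and obtains a lower bound that uniform schedules attain. There is no sampling budget in these works, so the question of how often to repeat a sample does not arise. Policies for delayed feedback were designed in [6], [7], and the benefit of delayed feedback in queues was quantified in [8]. To our knowledge, the rate at which this benefit vanishes on an erasure channel has not been determined, even with one budget. In a mean-reverting investment model, the value of delayed information decays exponentially [9]. A distinction between rational and irrational rates appears in [10], where it comes from the alignment of the source and channel clocks.

Our proofs borrow two ideas. The first is that evenly spread sequences minimize convex costs [11], [12]. The second is that rational densities are locked, so that each departure from the periodic pattern has a positive cost [13]. In statistical mechanics, this is called a Peierls condition. These results do not directly cover our problem, in which the sampling times and the numbers of repetitions are chosen jointly.

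We first assume that $f_s\ge f_r$ or that $f_r/f_s$ is an integer. Without feedback, we show that it is optimal to spread the samples evenly and send each one in a burst of fixed length. We then obtain the decay of the value of feedback for rational and irrational $f_r$. For the remaining budget pairs, we give general bounds and an example, but not a classification. Finally, we show that $\pi_{w^*}$ need not approach the optimum as $d$ grows.

## II. System Model and Problem Formulation

We use the model of [1]. In slot $t\ge1$, the pair stays idle, retransmits its latest sample, or takes a fresh sample and transmits it. The sampling and transmission indicators are $a_s(t)\le a_r(t)$, and we call a sequence of such actions a *schedule*. A transmission in slot $t$ succeeds if $Z(t)=1$, where the $Z(t)$ are i.i.d. Bernoulli variables with mean $q$. We write $\beta=1-q$.

Let $\Gamma(t)$ be the sampling slot of the freshest packet delivered before slot $t$, or $0$ if there is none. The age of the monitor is $v_1(t)=t-\Gamma(t)$. The outcome of a transmission in slot $t$ reaches the pair at the end of slot $t+d$.

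Policies may use private randomness. We also allow an acknowledged packet to be resent. This does not change the optimum, since such a transmission has no effect on the age and its feedback can be simulated.

For a policy $\pi$, let $\Delta_d(\pi)$, $\nu_s(\pi)$ and $\nu_r(\pi)$ be the limsups of the expected time averages of $v_1$, $a_s$ and $a_r$. We define
$$
\Delta_d^*=\inf\{\Delta_d(\pi):\ \nu_s(\pi)\le f_s,\ \nu_r(\pi)\le f_r\}.
$$
Let $\Delta_\infty^*$ be the same infimum over *open-loop* policies, which ignore the feedback. For these, we write $\Delta(\pi)$ for the average age. The *value of feedback* is
$$
V_d=\Delta_\infty^*-\Delta_d^*\ge0 .
$$

Throughout, $0<q<1$, $0<f_s\le1$ and $0<f_r<1$. The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on $q$ and the budgets, but not on $d$, the horizon or the policy.

We call the budgets *aligned* if $f_s\ge f_r$ or $f_r/f_s\in\mathbb N$. If $f_s\ge f_r$, then every transmission can carry a fresh sample at no loss. In that case, we set $f_s=f_r$ and consider only such schedules. Thus, aligned budgets satisfy $f_r=kf_s$ for some $k\in\mathbb N$.

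## III. Open-Loop Policy Design

For $\tau\le t$, the *window* $(\tau,t)$ consists of the slots $\tau,\dots,t-1$. Let $N(\tau,t)$ count the transmissions in this window of packets sampled in it. Let $A(\tau,t)$ be the event that they all fail. Since $A(\tau,t)=\{\Gamma(t)<\tau\}$, we have
$$
v_1(t)=\sum_{\tau=1}^{t}\mathbf 1_{A(\tau,t)}. \tag{1}
$$

We call a window *short* if $t-\tau\le d$, and *long* otherwise. Let $\mathcal F_\tau$ be generated by the private randomness and $\{Z(s)\}_{s<\tau}$. The actions up to slot $\tau+d$ are $\mathcal F_\tau$-measurable. Hence, under every policy,
$$
\mathbb P(A(\tau,t))=\mathbb E\big[\beta^{N(\tau,t)}\big]\quad\text{for every short window}. \tag{2}
$$
Under an open-loop policy, (2) holds for all windows. Below, $\sum\beta^N$ denotes a sum over windows with $1\le\tau\le t\le T$.

For aligned budgets, a *balanced burst schedule* samples in the slots $\lceil i/f_s+\phi\rceil$, $i\in\mathbb Z$, for some phase $\phi$. It sends each sample in $k$ consecutive slots, starting with the sampling slot.

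We need to show that every departure from these schedules is costly. Let $\mathcal S$ be a shift-invariant family of two-sided schedules with uniformly bounded sampling intervals, and fix an integer $L$. For a schedule $a$ on $T$ slots, we use the following terms.

- A block of $L$ consecutive slots is *legal* if its actions also occur as a block of a member of $\mathcal S$. We denote the number of illegal blocks by $D$.
- A window is *clean* if it contains no illegal block.
- The schedule is *$Y$-dense* if any $Y$ consecutive slots contain a sample.

For prices $\lambda_s,\lambda_r\ge0$, let $\mathcal C(a)=\sum_{t\le T}(\lambda_sa_s(t)+\lambda_ra_r(t))$. We call $\mathcal S$ *stable* with parameters $(\lambda_s,\lambda_r,G)$ if, for all $L$ and $Y$, there are $c,C>0$ such that every $Y$-dense schedule satisfies
$$
\sum\beta^{N}+\mathcal C(a)\ge GT+cD-C. \tag{3}
$$

**Lemma 1.** *For aligned budgets, the family of balanced burst schedules is stable. For its members, the left-hand side of (3) is $GT+O(1)$.*

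Appendix A contains the proof. The next lemma removes the density assumption and discards the long windows that are not clean.

**Lemma 2.** *Let $\mathcal S$ be stable, and let $L$ be so large that every legal block contains a sample. There are $c,C>0$ such that, for all large $d$, every schedule satisfies*
$$
\sum_{\text{short}}\beta^{N}+\sum_{\text{long, clean}}\beta^{N}+\mathcal C(a)\ge GT+cD-C. \tag{4}
$$

**Theorem 1.** *For aligned budgets, every balanced burst schedule is an optimal open-loop policy. With $\varepsilon=\beta^k$, and with $\{x\}$ denoting the fractional part of $x$,*
$$
\Delta_\infty^*=\frac1q-\frac12-\frac{k\varepsilon}{1-\varepsilon}+\frac{1+\varepsilon}{2f_s(1-\varepsilon)}+\frac{f_s(1-\varepsilon)^2}{2}\sum_{j\ge1}\varepsilon^{j-1}\Big\{\frac j{f_s}\Big\}\Big(1-\Big\{\frac j{f_s}\Big\}\Big). \tag{5}
$$

Both results are proved in Appendix B. For example, the budgets $f_s=0.1$ and $f_r=0.5$ used in [1] give $\Delta_\infty^*=\frac92+\frac1q+\frac{5\beta^5}{1-\beta^5}$.

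## IV. Analysis for Long Feedback Delay

### A. Arbitrary Budgets

We first show that feedback always has some value. The idea is to add a transmission after a very long run of NACKs.

**Lemma 3.** *Let $\pi$ be a feasible open-loop policy with at most $n$ transmissions in any $d$ consecutive slots. Then $\Delta_d^*\le\Delta(\pi)-\exp(-C\beta^{-n})$.*

**Theorem 2.** *For all budgets and all large $d$,*
$$
\exp(-C\beta^{-d})\le V_d\le\exp(-cd).
$$

Both results are proved in Appendix C. We next show that both types of decay occur.

### B. Rational Budgets

When $f_r$ is rational, the balanced burst schedule is periodic, and each departure from it costs at least a constant. A confirmed run of failures lasting $\Lambda$ slots raises the current age estimate only by about $\Lambda\beta^{f_rd}$. Thus, a reaction pays off only if $\Lambda$ is of order $\beta^{-f_rd}$, and such runs are doubly exponentially rare. The next lemma makes this precise for all policies.

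**Lemma 4.** *Let $\mathcal S$ be a stable family of finitely many periodic schedules, each with transmission rate at least $\rho>0$. For all large $d$,*
$$
\Delta_d^*\ge G-\lambda_sf_s-\lambda_rf_r-\exp(-c\beta^{-\rho d}).
$$

**Theorem 3.** *If the budgets are aligned and $f_r$ is rational, then for all large $d$,*
$$
\exp\big(-C\beta^{-f_rd}\big)\le V_d\le\exp\big(-c\beta^{-f_rd}\big).
$$

Both results are proved in Appendix D. In particular, a periodic schedule solves the delayed feedback problem of [1] at these budgets, up to a doubly exponentially small error.

### C. Irrational Budgets

When $f_r$ is irrational, some bursts can be moved by one slot at almost no cost. Even weak information is useful for deciding whether to move them. Let $\|x\|$ be the distance from $x$ to the nearest integer.

**Theorem 4.** *If the budgets are aligned and $f_r$ is irrational, then as $d\to\infty$,*
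$$
c\,\beta^{f_rd}\min_{1\le j\le f_sd+C}\Big\|\frac j{f_s}\Big\|\le V_d\le\beta^{(f_r-o(1))d}. \tag{6}
$$
*In particular, $V_d\ge c\beta^{f_rd}/d$ for infinitely many $d$. If $f_r$ is not a Liouville number, and hence for almost every $f_r$, then $V_d^{1/d}\to\beta^{f_r}$.*

Appendix E contains the proof. Theorems 3 and 4 give our main conclusion.

**Corollary 1.** *For aligned budgets,*
$$
\limsup_{d\to\infty}V_d^{1/d}=\begin{cases}0,& f_r\text{ rational},\\ (1-q)^{f_r},& f_r\text{ irrational}.\end{cases}
$$

### D. Budgets That Are Not Aligned

Two budgets allow two different periodic schedules to be optimal at the same prices. As a result, the alignment assumption cannot be removed from Corollary 1.

**Theorem 5.** *Let $q=\frac12$, and let $(f_s,f_r)$ be any point, rational or not, on the segment from $(\frac14,\frac14)$ to $(\frac17,\frac27)$. Then $V_d\le\exp(-c\,2^{d/4})$ for all large $d$.*

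Appendix F contains the proof.

### E. Comparison With Mixtures of $(W,R)_d$ Policies

A $(W,R)_d$ policy [1] transmits exactly when the conditional mean $\hat v(t)$ of $v_1(t)$ is at least $W$. It uses a fresh sample if there is no previous sample, or if the previous one has been acknowledged or has age at least $R$. Such a policy spreads the repetitions of a sample over time, whereas the schedule of Theorem 1 sends them at once.

**Theorem 6.** *For all budgets, the best feasible mixture of $(W,R)_d$ policies satisfies*
$$
\liminf_{d\to\infty}\Delta_d(\pi_{w^*})\ge\frac{\beta(1-f_r)^2}{f_s}.
$$
*Consequently, for every $\eta>0$, there are $q$ and aligned budgets for which $\Delta_d(\pi_{w^*})\ge(2-\eta)\Delta_\infty^*$ for all large $d$.*

Appendix G contains the proof.

## V. Conclusion

We studied how fast ACK/NACK feedback loses its value with the delay. For aligned budgets, we solved the open-loop problem exactly. We then showed that the value of feedback decays doubly exponentially if and only if the transmission budget is rational. We also showed that MMSE-based thresholds can lose a factor approaching $2$ against a schedule that uses no feedback. Our decay estimates are asymptotic in $d$, and their constants are not uniform in the budgets. A classification of the budgets that are not aligned remains open.

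## Appendix A: Proof of Lemma 1

We use five steps. The $O(1)$ terms may depend on $Y$.

### Step 1: Reduction to an energy function

Consider a $Y$-dense schedule with sampling slots $\sigma_1<\dots<\sigma_I$, and let $\sigma_{I+1}=T+1$. Epoch $i$ starts at $\sigma_i$, has length $y_i=\sigma_{i+1}-\sigma_i$, and contains $k_i$ transmissions. Let $\varepsilon_i=\beta^{k_i}$. The open-loop expected age $m_i$ in slot $\sigma_i$ satisfies $1\le m_i\le Y/q$ and
$$
m_{i+1}=\varepsilon_im_i+y_i. \tag{7}
$$

In slot $\sigma_i+s$, the expected age is $s+m_i\beta^n$, where $n$ counts the earlier transmissions of the epoch. If the epoch is a burst, its total expected age is therefore
$$
\frac{y_i(y_i-1)}2+\frac{m_i(1-\varepsilon_i)}q+m_i\varepsilon_i(y_i-k_i).
$$
Otherwise, the total is larger by at least $q\beta^Y$, as the term $s=k_i$ shows.

By (7), $\sum_im_i(1-\varepsilon_i)=T+O(1)$. For a constant $\theta$ chosen below, let $G=\theta+\frac1q-\frac12$ and
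$$
\mathcal E=\sum_{i=1}^I\Big[\frac{y_i^2}2+m_i\varepsilon_i(y_i-k_i)-\theta y_i+\lambda_s+\lambda_rk_i\Big].
$$
Then
$$
\sum\beta^N+\mathcal C(a)\ge GT+\mathcal E+q\beta^Y\,\#\{\text{epochs that are not bursts}\}-O(1), \tag{8}
$$
with equality up to $O(1)$ if all epochs are bursts.

From now on, we fix $m_1$ and regard $\mathcal E$, through (7), as a function of real $k_i\ge1$ and integers $y_i$ of any sign. Let $\zeta_i=y_i-k_i+\varepsilon_{i+1}\zeta_{i+1}$, with $\zeta_I=y_I-k_I$. The part of $\mathcal E$ that depends on $k_i$ is $\lambda_rk_i+m_i\varepsilon_i\zeta_i$. With $\ell=\ln(1/\beta)$, we obtain
$$
\begin{aligned}
\partial_{y_{i-1}}\mathcal E&=m_i+\varepsilon_i\zeta_i-\theta,\\
\partial_{y_i}\mathcal E&=\varepsilon_im_i+\zeta_i+k_i-\theta,\\
\partial_{k_i}\mathcal E&=\lambda_r-m_i\varepsilon_i(1+\ell\zeta_i).
\end{aligned} \tag{9}
$$

### Step 2: Bursts of equal length

Let $\omega_j=(1-\varepsilon)^2\varepsilon^{j-1}$, $\underline s_j=\lfloor j/f_s\rfloor$ and $\overline s_j=\lceil j/f_s\rceil$. We choose $\theta$ and the prices so that
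$$
\theta+\frac{k\varepsilon}{1-\varepsilon}=\frac12\sum_{j\ge1}j\omega_j(\underline s_j+\overline s_j),\qquad
\lambda_s+k\lambda_r=\frac12\sum_{j\ge1}\omega_j\underline s_j\overline s_j. \tag{10}
$$

Suppose that all $k_i=k$ and that the $y_i$ are bounded. Let $S_{i,j}=y_i+\dots+y_{i+j-1}$, with indices modulo $I$. Since $\sum_{j>h}(j-h)\omega_j=\varepsilon^h$, unrolling (7) gives
$$
\sum_i\Big[\frac{y_i^2}2+\varepsilon m_i(y_i-k)\Big]=\frac12\sum_{i,j}\omega_jS_{i,j}^2-\frac{k\varepsilon}{1-\varepsilon}\sum_iy_i+O(1).
$$
Using $\sum_iS_{i,j}=j\sum_iy_i$ and (10), we get
$$
\mathcal E=\mathcal Q(y)+O(1),\qquad \mathcal Q(y)=\frac12\sum_{i,j}\omega_j(S_{i,j}-\underline s_j)(S_{i,j}-\overline s_j). \tag{11}
$$
Each product in $\mathcal Q$ is zero if $S_{i,j}\in\{\underline s_j,\overline s_j\}$ and is at least one otherwise. For a balanced burst schedule, only the sums that wrap around can contribute, so $\mathcal Q=O(1)$. This proves the second claim of the lemma.

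For $k=1$, all $k_i$ equal $1$ by our convention. We set $\lambda_s=0$ and go to Step 5. In Steps 3 and 4, we assume $k\ge2$.

### Step 3: The marginal value of a repetition

Let $M(n)=n/(1-\beta^n)$, which is increasing. Since $1/f_s>k$, we have $\underline s_j+\overline s_j\ge2jk+1$. Also, $\sum_jj\omega_j=1$ and $\sum_jj^2\omega_j=\frac{1+\varepsilon}{1-\varepsilon}$. Thus, (10) gives
$$
\theta\ge M(k)+\tfrac12. \tag{12}
$$

Fix $i\ge2$ and set $k_i=n$, a real number. Let $J(n)$ be the minimum of $\mathcal E$ over $(y_{i-1},y_i)\in\mathbb Z^2$, with all other variables fixed. Write $b=\beta^n$ and $M=M(n)$.

The Hessian in these two variables has diagonal entries $1$ and off-diagonal entries $b<1$. Hence, $J$ is locally a minimum of finitely many analytic functions. Outside a discrete set of $n$, (9) gives
$$
J'(n)=\lambda_r-P,\qquad P=b\ell\,mu,
$$
where $m=m_i$ and $u=\zeta_i+1/\ell$ are evaluated at a minimizer.

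Let $\mu=m-M$ and $\zeta=\zeta_i$. None of the moves $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$ improves a minimizer. By (9) and $bM+n=M$, this implies
$$
|\mu+b\zeta-(\theta-M)|\le\tfrac12,\quad |b\mu+\zeta-(\theta-M)|\le\tfrac12,\quad|\mu-\zeta|\le1. \tag{13}
$$
In particular, $(1+b)\mu\ge\theta-\frac12-M-b>-M$, so $m>0$.

For $w\ge0$, let
$$
m_0=M+\frac w{1+b},\qquad u_0=\frac1\ell+\frac w{1+b},\qquad F(n,w)=b\ell\,m_0u_0 .
$$
We claim that
$$
\begin{aligned}
P&\le\overline P(n):=F\big(n,(\theta+\tfrac12-M)^+\big), && n\ge1,\\
P&\ge\underline P(n):=F\big(n,\theta-\tfrac12-M\big), && 1\le n\le k.
\end{aligned} \tag{14}
$$

To prove this, let $x=n\ell$, $\alpha_1=u_0-bm_0$ and $\alpha_2=m_0-bu_0$. From $\sinh x\ge x$ and $\coth(x/2)\ge2/x$, we have
$$
\alpha_1\ge n\Big(\frac1x-\frac1{e^x-1}\Big)\ge\frac b{1+b},\qquad \alpha_2\ge M-\frac1\ell\ge\frac n2\ge\frac b{1+b}.
$$
Define $s_1$ and $s_2$ by
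$$
m=m_0+\frac{s_1-bs_2}{1+b},\qquad u=u_0+\frac{s_2-bs_1}{1+b}.
$$
Then $\mu+b\zeta=w+(1-b)s_1$, $\ b\mu+\zeta=w+(1-b)s_2$, and $\mu-\zeta=s_1-s_2$.

For $w=(\theta+\frac12-M)^+$, (13) gives $s_1,s_2\le0$. Thus,
$$
u_0m+m_0u=2m_0u_0+\frac{\alpha_1s_1+\alpha_2s_2}{1+b}\le2m_0u_0 .
$$
If $u>0$, the inequality of arithmetic and geometric means gives $mu\le m_0u_0$. If $u\le0$, the same bound follows from $m>0$.

For $n\le k$, take $w=\theta-\frac12-M$, which is nonnegative by (12). Now (13) gives $s_1,s_2\ge0$ and $(s_1-s_2)^2\le s_1+s_2$. Therefore,
$$
mu-m_0u_0=\frac{\alpha_1s_1+\alpha_2s_2}{1+b}+\frac{(1-b)^2s_1s_2-b(s_1-s_2)^2}{(1+b)^2}\ge0 .
$$
This proves (14).

### Step 4: Choice of the transmission price

We have $F(n,w)=F_0+F_1w+F_2w^2$, where
$$
F_0=M-n=\frac n{e^x-1},\quad F_1=\frac1{e^x+1}+\frac x{2\sinh x},\quad F_2=\frac{\ell}{4\cosh^2(x/2)}.
$$
With derivatives taken in $n$, these satisfy
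$$
-\tfrac12<F_0'<0,\qquad F_1<1,\qquad F_1'\le-F_2,\qquad F_2'<0 .
$$
In particular, $\overline P$ and $\underline P$ are decreasing.

Fix $n\in[k-1,k]$. For $z\in[n,n+1]$, let $w(z)=\theta-\frac12-n-F_0(z)\ge0$. The function $F(z,w(z))$ equals $\underline P(n)$ at $z=n$ and $\overline P(n+1)$ at $z=n+1$. Its derivative is
$$
F_0'(1-F_1)+(F_1'-2F_2F_0')w+F_2'w^2<0 .
$$
Hence, $\int_k^{k+1}\overline P<\int_{k-1}^k\underline P$.

Let $\lambda_r>0$ be the average of these two integrals, and let $2\gamma>0$ be their difference. Then (10) determines $\lambda_s$. Integrating $J'$ and using (14) with the monotonicity of $\overline P$ and $\underline P$, we obtain
$$
J(n)\ge J(k)+\gamma\quad\text{for every positive integer }n\ne k. \tag{15}
$$

### Step 5: Counting the illegal blocks

Let $K$ be the number of indices with $k_i\ne k$. We first set $k_1=k$, which changes $\mathcal E$ by $O(1)$. For each other such index in turn, we set $k_i=k$ and reoptimize $(y_{i-1},y_i)$. By (15), each of these changes lowers $\mathcal E$ by at least $\gamma$.

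Finally, we minimize over $y\in\mathbb Z^I$. A minimizer exists because the matrix $(\varepsilon^{|i-j|})$ is positive definite. At a minimizer, the first two derivatives in (9) lie in $[-\frac12,\frac12]$. Thus, $m_i$ and $\zeta_i$, and hence $y_i$, are bounded, and (11) applies. For the original schedule, we conclude that
$$
\mathcal E\ge\gamma K-O(1).
$$

Alternatively, we can set every $k_i$ to $k$ and keep the original $y$. By (9), each change alters $\mathcal E$ by $O(1)$, so $\mathcal E\ge\mathcal Q(y)-CK-O(1)$. A suitable convex combination of the two bounds gives
$$
\mathcal E\ge c\,(K+\mathcal Q(y))-O(1). \tag{16}
$$
For $k=1$, we have $K=0$, and (16) follows directly from (11).

Consider a block away from the two ends. Suppose that every epoch $i$ meeting it is a burst with $k_i=k$, and that $S_{i,j}\in\{\underline s_j,\overline s_j\}$ for all $j\le L$. Then the numbers $\sigma_i-i/f_s$ at the endpoints of these epochs differ pairwise by less than one. They lie in some interval $[\phi,\phi+1)$, so $\sigma_i=\lceil i/f_s+\phi\rceil$ and the block is legal.

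Each epoch meets at most $L+Y$ blocks. Thus, (8) and (16) give (3).

It remains to check that $\lambda_s\ge0$ for $k\ge2$. Take a balanced burst schedule and make every transmission fresh. This does not increase $\sum\beta^N$, and it adds $\lambda_s(k-1)f_sT+O(1)$ to $\mathcal C(a)$. By (3), $\lambda_s\ge0$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

### A. Proof of Lemma 2

Choose an integer $h\ge L$ with $qh^2\ge\lambda_s+\lambda_r+L$. Let $Y=2h+1$ and $d\ge Y$, and let $c\le1$ be the constant in (3). Let $\Xi$ be the left-hand side of (4) minus $cD/2$.

Whenever $Y$ consecutive slots contain no sample, we sample and transmit in their middle slot $u$. This insertion has the following effects.

- No $N(\tau,t)$ decreases. For the $h^2$ short windows with $u-h<\tau\le u<t\le u+h$, it rises from zero to at least one. Thus, the short sum drops by at least $qh^2$.
- The price $\mathcal C(a)$ rises by at most $\lambda_s+\lambda_r$, and $D$ changes by at most $L$.
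- A long window containing $u$ still has $h$ consecutive slots without a sample, so it is not clean. The other long windows are unaffected.

Hence, $\Xi$ does not increase, and it suffices to bound it for $Y$-dense schedules.

For such a schedule, a window of length $j$ has $N\ge\lfloor j/Y\rfloor$, and at most $jD$ windows of length $j$ are not clean. The terms of (3) that are missing from (4) therefore sum to at most $D\sum_{j>d}j\beta^{\lfloor j/Y\rfloor}$. For large $d$, this is at most $cD/2$. Thus, $\Xi\ge GT-C$. ∎

### B. Proof of Theorem 1

By Lemma 1, a balanced burst schedule has average age $\bar\Delta=G-\lambda_sf_s-\lambda_rf_r$. For $x=j/f_s$, we have
$$
x(\underline s_j+\overline s_j)-\underline s_j\overline s_j=x^2+\{x\}(1-\{x\}).
$$
Together with (10), this shows that $\bar\Delta$ is the right-hand side of (5).

Fix a large $L$. A legal block contains a sample and at least $f_rL-2k$ transmissions. Thus, a clean window of length $j$ has $N\ge(\lfloor j/L\rfloor-1)(f_rL-2k)$. The second sum in (4) is then at most $C_LT\beta^{(f_r-2k/L)d}$, where $C_L$ depends on $L$.

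Now take any feasible policy for delay $d$. By (1) and (2), its expected total age is at least the expectation of the first sum in (4). Dividing by $T$ and letting $T\to\infty$, we obtain, for large $d$,
$$
\bar\Delta\ge\Delta_\infty^*\ge\Delta_d^*\ge\bar\Delta-C_L\beta^{(f_r-2k/L)d}. \tag{17}
$$
Letting $d\to\infty$ gives $\Delta_\infty^*=\bar\Delta$. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 2

### A. Proof of Lemma 3

Fix an integer $\Lambda$. We modify $\pi$ in every slot $u>d+\Lambda$ in which it is idle. Suppose that $\pi$ has $j$ transmissions in the slots $u-d-\Lambda,\dots,u-d-1$. If all of them were NACKed, we send a fresh sample with probability $\beta^{\Lambda-j}$.

Given the schedule of $\pi$, each such slot is used with probability exactly $\beta^\Lambda$. Thus, both rates rise by at most $\beta^\Lambda$. The age is never larger than under $\pi$, since each original transmission carries a packet that is at least as fresh.

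Suppose that slot $u$ is used. With conditional probability at least $q\beta^n$, the added transmission succeeds and the transmissions of $\pi$ in the previous $d$ slots all fail. The age in slot $u+1$ is then reduced by at least $\Lambda$. Hence, the average age falls by at least $(1-f_r)q\beta^n\Lambda\beta^\Lambda$.

To restore feasibility, fix an open-loop policy with finite age $\Delta_0$ that uses at most half of each budget. At time $1$, we select it with probability $2\beta^\Lambda/\min\{f_s,f_r\}$. The mixture is feasible, and its age is at most
$$
\Delta(\pi)-\beta^\Lambda\Big[(1-f_r)q\beta^n\Lambda-\frac{2\Delta_0}{\min\{f_s,f_r\}}\Big].
$$
Take $\Lambda=\lceil C\beta^{-n}\rceil$ with $C$ large. Then the selection probability is at most one, and the bracket is at least one. ∎

### B. Proof of Theorem 2

The lower bound follows from Lemma 3 with $n=d$, after taking the infimum over $\pi$.

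For the upper bound, regard $\Delta_\infty^*$ as a function of the budgets on $(0,\infty)^2$. It is finite and nonincreasing, and it is convex because policies can be mixed. Let $-(\lambda_s,\lambda_r)$ be a subgradient at $(f_s,f_r)$, and let $G=\Delta_\infty^*+\lambda_sf_s+\lambda_rf_r$. Every open-loop policy with positive rates then satisfies $\Delta+\lambda_s\nu_s+\lambda_r\nu_r\ge G$.

Repeat a $Y$-dense schedule of length $T\ge Y$ periodically. The result is $2Y$-dense, so the windows crossing a boundary contribute $O(1)$ per period. Therefore, $\sum\beta^N+\mathcal C(a)\ge GT-C$ for every $Y$-dense schedule.

Take $Y=2h+1$ with $qh^2\ge\lambda_s+\lambda_r$, and let $d\ge Y$. The insertions in the proof of Lemma 2 show that every schedule satisfies
$$
\sum_{\text{short}}\beta^N+\mathcal C(a)\ge GT-C-T\sum_{j>d}\beta^{\lfloor j/Y\rfloor}.
$$
By (1) and (2), $V_d\le\sum_{j>d}\beta^{\lfloor j/Y\rfloor}$. ∎

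## Appendix D: Proofs of Lemma 4 and Theorem 3

### A. Proof of Lemma 4

Let $p$ be a common period of the members of $\mathcal S$, and let $L=p+1$. A clean window of length at least $L$ is $p$-periodic, so it agrees with a unique member of $\mathcal S$.

Fix a policy and a large $d\ge L$. By (1), (2) and Lemma 2,
$$
\mathbb E\Big[\sum_{t\le T}v_1(t)+\mathcal C(a)\Big]\ge GT+c\,\mathbb E[D]-C-H, \tag{18}
$$
where
$$
H=\sum_{\text{long}}\mathbb E\Big[\mathbf 1_{\{(\tau,t)\text{ clean}\}}\big(\beta^{N(\tau,t)}-\mathbf 1_{A(\tau,t)}\big)\Big].
$$

Consider a long window $(\tau,t)$. Let $E_\tau\in\mathcal F_\tau$ be the event that $(\tau,\tau+d)$ is clean. On $E_\tau$, let $\bar a\in\mathcal S$ be the schedule that agrees with these $d$ slots. Define $\bar N$ and $\bar A$ from $\bar a$ and the actual channel sequence. Since $\bar a$ is $\mathcal F_\tau$-measurable,
$$
\mathbb E\Big[\mathbf 1_{E_\tau}\big(\beta^{\bar N(\tau,t)}-\mathbf 1_{\bar A(\tau,t)}\big)\Big]=0. \tag{19}
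$$

Let $B(\tau,u)$ be the event that $(\tau,u)$ is clean and $(\tau,u+1)$ is not. Then $E_\tau$ is the disjoint union of $\{(\tau,t)\text{ clean}\}$ and the events $B(\tau,u)$ for $\tau+d\le u<t$. On the first event, the barred and unbarred quantities agree. Thus, (19) gives
$$
H\le\sum_{\tau+d\le u<t\le T}\mathbb P\big(B(\tau,u)\cap\bar A(\tau,t)\big).
$$

Both $B(\tau,u)$ and $\bar A(\tau,u-d)$ are determined by $\mathcal F_{u-d}$. The event $\bar A(\tau,t)$ requires $\bar A(\tau,u-d)$. It also requires at least $\rho(t-u+d)-C$ failures from slot $u-d$ onward, in slots specified by $\bar a$. Conditioning on $\mathcal F_{u-d}$ and summing over $t$, we obtain
$$
H\le C_1\beta^{\rho d}\sum_{\tau+d\le u\le T}\mathbb P\big(B(\tau,u)\cap\bar A(\tau,u-d)\big).
$$

Fix an integer $\Lambda$, and split this sum according to $j=u-d-\tau$.

- On $B(\tau,u)$, the block ending in slot $u$ is illegal. Hence, the terms with $j<\Lambda$ sum to at most $\Lambda\,\mathbb E[D]$.
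- Every term is at most $\mathbb P(E_\tau\cap\bar A(\tau,\tau+j))\le C\beta^{\rho j}$. Hence, the terms with $j\ge\Lambda$ sum to at most $CT\beta^{\rho\Lambda}$.

Choose $\Lambda=\lfloor c\beta^{-\rho d}/C_1\rfloor$, with $c$ as in (18). Then $H\le c\,\mathbb E[D]+CT\beta^{\rho\Lambda}$. We substitute this into (18), divide by $T$ and let $T\to\infty$. Every feasible policy thus has average age at least $G-\lambda_sf_s-\lambda_rf_r-C\beta^{\rho\Lambda}$. ∎

### B. Proof of Theorem 3

Since $f_s$ is rational, the balanced burst schedules have a common period, so there are finitely many of them. Lemmas 1 and 4, with $\rho=f_r$, give the upper bound. Each of these schedules has at most $f_rd+2k$ transmissions in $d$ consecutive slots. Theorem 1 and Lemma 3 then give the lower bound. ∎

## Appendix E: Proof of Theorem 4

The upper bound in (6) follows from (17), since $L$ can be arbitrarily large.

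For the lower bound, we start from the sampling slots $\sigma_i=\lceil i/f_s\rceil$, $i\ge1$. Fix an integer $r_0\ge1$ with $\varepsilon^{r_0}\le\frac14$, and let
$$
j_0=\lceil f_s(d+k+1)\rceil,\qquad r=j_0+r_0,\qquad \delta=\min_{1\le j\le r}\|j/f_s\|.
$$
We call $i>r$ *eligible* if $\{i/f_s\}<\delta$. By equidistribution, the eligible indices have density $\delta$. For an eligible $i$ and $1\le j\le r$,
$$
\sigma_{i+j}-\sigma_i=\lfloor j/f_s\rfloor,\qquad\sigma_i-\sigma_{i-j}=\lfloor j/f_s\rfloor+1. \tag{20}
$$

Our policy moves an eligible sample $i$ and its burst one slot earlier if all transmissions of packet $i-j_0$ failed. By (20) with $j=1$, the earlier slot is free. By (20) with $j=j_0$, the required feedback arrives in time. Both rates are unchanged.

We couple this policy with the original schedule by giving their $n$th transmissions the same outcome, for every $n$. For a delivered packet, let $X$ be the difference between its sampling slot and that of the previous delivered packet. Let $\xi$ be its number of failures before its first success. By (1), the total age is the sum of $X(X+1)/2+X\xi$ over the delivered packets, up to a boundary term of bounded expectation.

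We apply the moves in increasing order of $i$. Moving an undelivered packet changes nothing. Moving a delivered packet changes the total by at most
$$
X'+1-X+\xi'-\xi .
$$
Here, primes refer to the next delivered packet, and $X$ and $X'$ are computed in the original schedule. This is an upper bound because earlier moves can only increase $X$.

Packets are delivered independently with probability $1-\varepsilon$. Given that packet $i$ is delivered, $\xi$ and $\xi'$ have the same law. Moreover, $X=\sigma_i-\sigma_{i-j}$ with probability $(1-\varepsilon)\varepsilon^{j-1}$, and $X'=\sigma_{i+j}-\sigma_i$ with the same probability. Here we ignore the effect of the initial slot, which is summable over $i$.

The two distances satisfy (20) for $j\le r$ and differ by at most one for $j>r$. Thus,
$$
\mathbb E[X'+1-X]\le2\varepsilon^r .
$$

Now we also condition on the failure of packet $i-j_0$. This affects only $X$, which we write as
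$$
X=\sum_{j\ge0}(\sigma_{i-j}-\sigma_{i-j-1})\,\mathbf 1\{\text{packets }i-1,\dots,i-j\text{ fail}\}.
$$
For $j\ge j_0$, the probability of the indicated event rises from $\varepsilon^j$ to $\varepsilon^{j-1}$. Hence, $\mathbb E[X]$ rises by at least $\varepsilon^{j_0-1}$.

The two conditions hold together with probability $\varepsilon(1-\varepsilon)$. By Theorem 1, we conclude that
$$
V_d\ge f_s\delta\,\varepsilon(1-\varepsilon)\big(\varepsilon^{j_0-1}-2\varepsilon^r\big)\ge\tfrac12f_s\delta(1-\varepsilon)\varepsilon^{j_0}\ge c\,\delta\beta^{f_rd}.
$$
This proves (6).

If $Q>1$ is the denominator of a continued fraction convergent of $1/f_s$, then $\|j/f_s\|>1/(2Q)$ for $1\le j<Q$ [14]. As $d$ grows, $r$ takes every large integer value. Thus, $r=Q-1$ and $\delta\ge c/d$ for infinitely many $d$. If $f_r$ is not a Liouville number, then neither is $1/f_s$, and $\delta\ge d^{-C}$ for all large $d$. ∎

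## Appendix F: Proof of Theorem 5

Let $\mathcal S$ consist of the shifts of two schedules. One has a burst of length $1$ every $4$ slots, and the other has a burst of length $2$ every $7$ slots. We use Step 1 of Appendix A, which does not require aligned budgets, with $\theta=11$, $\lambda_s=\frac{43}6$ and $\lambda_r=\frac{101}6$.

Substituting $y_i=m_{i+1}-\varepsilon_im_i$ and completing the squares gives
$$
\mathcal E=\sum_i\Big[\frac{1-\varepsilon_i^2}2\,r_i^2+\lambda_s+\lambda_rk_i-\Phi(k_i)\Big]+O(1),
$$
where $r_i=m_i-m^*(k_i)$ and
$$
m^*(n)=\frac{\theta(1-\beta^n)+n\beta^n}{1-\beta^{2n}},\qquad\Phi(n)=\frac{1-\beta^{2n}}2\,m^*(n)^2.
$$
We have $\Phi(1)=24$, $\Phi(2)=\frac{245}6$, $\Phi(3)<51$, and $\Phi(n)\le72$ for all $n$. Thus, $\lambda_s+\lambda_rn-\Phi(n)$ is zero for $n\in\{1,2\}$ and exceeds $2$ for $n\ge3$.

Next, $m^*(1)=8$ and $m^*(2)=\frac{28}3$. For $(k_i,k_{i+1})=(1,1),(2,2),(1,2),(2,1)$, the difference $r_{i+1}-\varepsilon_ir_i$ equals $y_i-4$, $y_i-7$, $y_i-\frac{16}3$ and $y_i-\frac{17}3$, respectively. Its absolute value is at least $\frac13$ unless $(k_i,y_i,k_{i+1})$ is $(1,4,1)$ or $(2,7,2)$.

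Hence, up to $O(1)$, $\mathcal E$ is at least a positive constant times the number of indices with any other triple. A block away from the ends is legal if it meets only bursts with these two triples. By (8), $\mathcal S$ is stable.

Both schedules have $\mathcal E=O(1)$. A mixture of them meets any budget pair on the segment exactly and has age $G-\lambda_sf_s-\lambda_rf_r$. The result follows from Lemma 4 with $\rho=\frac14$. ∎

## Appendix G: Proof of Theorem 6

We use two facts from [1, Theorem 3 and Lemma 8]. The long-term averages of a $(W,R)_d$ policy exist as limits, and its average age is at least $(W+1)/2$.

The estimate $\hat v(t)$ is at least the time since the latest sample. Thus, fewer than $W$ idle slots follow each sample, and
$$
1-\nu_r\le W\nu_s. \tag{21}
$$

Let $x=(1-f_r)/f_s$ and $U=\lceil4x\rceil$. We show that, as $d\to\infty$ and uniformly in $(W,R)$,
$$
\Delta_d((W,R)_d)\ge\beta\big[2x(1-\nu_r)-x^2\nu_s\big]-o(1). \tag{22}
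$$

*Case 1: $W>U$.* The age is at least $U/2\ge2x$, so (22) holds.

*Case 2: $W\le U$ and $R>U^2$.* For $d\ge U^2$, samples are at least $U^2$ slots apart. By (21), $1-\nu_r\le1/U$. The right-hand side of (22) is then less than one.

*Case 3: $W\le U$ and $R\le U^2$.* The schedule is always $Y$-dense with $Y=U^2$. Let $m(t)=\sum_{\tau\le t}\beta^{N(\tau,t)}$. A short window contributes equally to $m(t)$ and $\hat v(t)$, because none of its outcomes is known in slot $t$. Therefore, uniformly in $t$,
$$
\mathbb E|\hat v(t)-m(t)|\le2\sum_{j>d}\beta^{\lfloor j/Y\rfloor}=o(1).
$$
For $t>Y$, let $t'\ge t-Y$ be the last transmission slot before $t$. Then $\hat v(t')\ge W$ and $m(t)\ge\beta m(t')$. Hence,
$$
m(t)\ge\beta W-\sum_{s=t-Y}^{t-1}|\hat v(s)-m(s)|,
$$
and the average age is at least $\beta W-o(1)$. By (21),
$$
W\ge\frac{(1-\nu_r)^2}{\nu_s}\ge2x(1-\nu_r)-x^2\nu_s,
$$
which gives (22).

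Averaging (22) over a feasible mixture proves the first claim.

For the second claim, fix $q$ and $k$, set $f_r=kf_s$, and let $f_s\to0$. By (5), the ratio of $\beta(1-f_r)^2/f_s$ to $\Delta_\infty^*$ tends to $2\beta(1-\beta^k)/(1+\beta^k)$. This exceeds $2-\eta$ if we first take $q$ small and then $k$ large. ∎
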